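# A rejection sampling proof of the weak sense $\mathbb L_p$ error bounds for leader-node particle filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oreshkin and Coates bounded the $\mathbb L_p$ error of a particle filter that is compressed and handed to a new sensor node with probability $q$ at each step. We give a short, self-contained treatment based on rejection sampling and one conditional Cauchy–Schwarz inequality. The argument keeps their constants and replaces the oscillation ratio of each potential by its square root. Their main inequality needs a correction: as printed, it is false for every $p>1$. We prove it as printed for $p=1$, and for every $p$ when the $\mathbb L_p$ error is averaged over hand-off schedules. For the unconditional $\mathbb L_p$ norm we prove it with $q^{1/p}$ in place of $q$, and show that this exponent is optimal.**

Keywords: Particle filtering, distributed estimation, rejection sampling.

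## I. Introduction

A sensor network can save energy by running its tracking filter at a node near the target. As the target moves, this *leader* passes the filter to a successor. A full particle set is expensive to transmit, so the leader sends a small sample or a fitted mixture. An error bound for this scheme must account for both the ordinary sampling and the occasional compression.

### A. Related Work and Contributions

Consider a filter with $N_1$ particles that transmits $N_2$ particles at a hand-off. In the notation of Section II, the main result of Oreshkin and Coates [1, Theorem 1] asserts that, for $p\ge1$ and $\operatorname{osc}(h)\le1$,

$$
\mathbb E\big\{|[\eta_t^{N_1}-\eta_t](h)|^p\big\}^{1/p}
\le d(p)^{1/p}\Big(\frac1{\sqrt{N_1}}+\frac q{\sqrt{N_2}}\Big)\sum_{i=0}^t r_{i,t}\,\beta(P_{i,t}). \tag{1}
$$

Inequality (1) cannot be proved in this generality. The step from (45) to (46) in [1] uses Jensen's inequality in the wrong direction, and Proposition 1 below gives a counterexample for each $p>1$. The corrected exponent is not new: the same authors' later time-uniform bounds under mixing assumptions contain $q^{1/p}$ [2, Corollary 2].

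The argument of [1] follows Del Moral [3, Chapter 7]. It telescopes the error, linearizes each term with random operators, and bounds those operators. It then invokes a Khintchine-type lemma from [3] and a further lemma on the bootstrap. The analysis in [2] imports the linearization from [3] and obtains moments by integrating Hoeffding's inequality. Recent work [4], [5] develops this perturbation approach for non-compact models.

We keep the telescoping sum and replace everything after it by one lemma, proved from first principles. The lemma reads the weight of a particle as its probability of acceptance. Accepted particles form an exact, unweighted sample from the reweighted law, so no linearization is needed. The same argument improves $r_{i,t}$ to $\sqrt{r_{i,t}}$.

The ingredients are classical. Potentials are interpreted as survival probabilities in [3]. Averaging out acceptance variables is the Rao–Blackwellization idea of Casella and Robert [6]; see also Chen [7]. Symmetrizing and comparing with Gaussian moments is the usual proof of Khintchine-type inequalities. The case $p=2$ of our lemma also follows from Agapiou et al. [8, Theorem 2.1]. Our contribution is the combination that handles the random denominator and all moments together, which we have not found in the literature.

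### B. Paper Organization

Section II fixes notation. Section III defines the filters and states the bounds, and Section IV proves them. Section V discusses their scope, and Section VI concludes.

## II. Analysis Framework and Terminology

The signal is a Markov chain on measurable spaces $E_i$, with initial law $\eta_0$ and transitions $M_i$. The observations are fixed and enter through bounded positive potentials $G_i$. Write $\mu(f)=\int f\,d\mu$. The prediction filter is $\eta_i=\Phi_i(\eta_{i-1})$, where

$$
Q_i(x,dy)=G_{i-1}(x)M_i(x,dy),\qquad \Phi_i(\mu)=\frac{\mu Q_i}{\mu Q_i(1)}.
$$

Let $Q_{i,t}=Q_{i+1}\cdots Q_t$, with $Q_{t,t}$ the identity. As in [1], [3], put $G_{i,t}=Q_{i,t}(1)$ and $P_{i,t}(h)=Q_{i,t}(h)/G_{i,t}$, and define

$$
r_{i,t}=\sup_{x,y}\frac{G_{i,t}(x)}{G_{i,t}(y)},\qquad
\beta(P_{i,t})=\sup_{x,y}\|P_{i,t}(x,\cdot)-P_{i,t}(y,\cdot)\|_{\rm tv}.
$$

Here $\|\mu-\mu'\|_{\rm tv}=\sup_A|\mu(A)-\mu'(A)|$. With $\operatorname{osc}(f)=\sup f-\inf f$, integration over the level sets of $f$ gives

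$$
|\mu(f)-\mu'(f)|\le \operatorname{osc}(f)\,\|\mu-\mu'\|_{\rm tv}. \tag{2}
$$

We write $S^n(\mu)$ for the empirical measure of $n$ fresh independent draws from $\mu$, and $\|Y\|_p=\mathbb E\{|Y|^p\}^{1/p}$. Finally, set

$$
d(p)=(2m-1)!!\,(2m-1)^{p/2-m},\qquad m=\lceil p/2\rceil .
$$

At integer $p$ these are exactly the constants of [1, (36)–(37)].

## III. Leader Node Particle Filter Error Bounds

### A. Particle Filter Descriptions

Let $I_i$ be the indicator of a hand-off at time $i$. The *schedule* $I=(I_i)$ consists of independent Bernoulli$(q)$ variables, independent of the randomness used for sampling. Both filters start from $\nu_0=\eta_0$ and repeat the steps

$$
\nu_i\ \longmapsto\ \tilde\nu_i\ \longmapsto\ \eta_i^N=S^N(\tilde\nu_i)\ \longmapsto\ \nu_{i+1}=\Phi_{i+1}(\eta_i^N).
$$

If $I_i=0$, then $\tilde\nu_i=\nu_i$. If $I_i=1$, then $\tilde\nu_i$ is the transmitted measure, defined as follows.

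*PF1 (bootstrap approximation).* Take $N=N_1$ and $\tilde\nu_i=S^{N_2}(\nu_i)$.

*PF2 (parametric approximation).* Let $\mathcal C$ be a class of probability densities, relative to a fixed reference measure, with values in $[a,b]\subset(0,\infty)$. Let $\mathcal G$ be the set of their mixtures. Start from any $u_1\in\mathcal C$, and let $u_{l+1}$ minimize $-\nu_i(\log u)$ over

$$
u=(1-\alpha)u_l+\alpha\phi,\qquad \alpha\in[0,1],\quad \phi\in\mathcal C.
$$

Then $\tilde\nu_i$ has density $u_k$. As the algorithm presupposes, minimizers exist and are chosen measurably.

### B. Main Results

Fix $t\ge0$, $p\ge1$ and a measurable $h$ with $\operatorname{osc}(h)\le1$. Define

$$
e=[\eta_t^N-\eta_t](h),\qquad
\varepsilon_p=\mathbb E\{|e|^p\mid I\}^{1/p},\qquad
\kappa_i=\sqrt{r_{i,t}}\;\beta(P_{i,t}),
$$

with $0\cdot\infty=0$. Thus $\varepsilon_p$ is the $\mathbb L_p$ error for a given schedule, and $\|\varepsilon_p\|_p=\|e\|_p$.

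**Theorem 1.** *For PF1 and every schedule,*

$$
\varepsilon_p\le d(p)^{1/p}\sum_{i=0}^t\kappa_i\Big(\frac1{\sqrt{N_1}}+\frac{I_i}{\sqrt{N_2}}\Big). \tag{3}
$$

*Consequently,*

$$
\mathbb E\{\varepsilon_p\}\le d(p)^{1/p}\Big(\frac1{\sqrt{N_1}}+\frac{q}{\sqrt{N_2}}\Big)\sum_{i=0}^t\kappa_i, \tag{4}
$$

$$
\|e\|_p\le d(p)^{1/p}\Big(\frac1{\sqrt{N_1}}+\frac{q^{1/p}}{\sqrt{N_2}}\Big)\sum_{i=0}^t\kappa_i. \tag{5}
$$

Since $\kappa_i\le r_{i,t}\beta(P_{i,t})$, the right side of (1) bounds the expected $\mathbb L_p$ error $\mathbb E\{\varepsilon_p\}$ for all $p$ and $q$. Moreover, (5) gives (1) itself when $p=1$ or $q\in\{0,1\}$.

**Proposition 1.** *For every $p>1$, inequality (1) fails for some model and parameters, whatever finite value is assigned to $d(p)$. It still fails if $q$ is replaced by $q^\gamma$ with $\gamma>1/p$.*

For PF2, let $D$ denote Kullback–Leibler divergence, and put $D_i=\inf_{u\in\mathcal G}D(\nu_i\|u)$ and $c=2b^2/a^2$.

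**Theorem 2.** *For PF2 and $1\le s\le p$,*

$$
\|\varepsilon_p\|_s\le\sum_{i=0}^t\kappa_i\left(\frac{d(p)^{1/p}}{\sqrt N}+\frac{q^{1/s}}{\sqrt2}\Big(\frac ck+\|D_i\|_p\Big)^{1/2}\right).
$$

The cases $s=1$ and $s=p$ correspond to (4) and (5). Theorem 2 of [1] instead uses the divergence of the atomic measure $\eta_i^N$ from a class of Lebesgue densities. That divergence is infinite, so the printed bound is trivial for $q>0$; for $q=0$ it follows from (5). We use the divergence of $\nu_i$, the measure actually being fitted.

## IV. Stability Analysis and Proofs

Let $F_i(\mu)=\mu Q_{i,t}(h)/\mu Q_{i,t}(1)$ be the estimate obtained by running the exact filter from $\mu$ at time $i$. Then

$$
F_0(\nu_0)=\eta_t(h),\qquad F_{i+1}(\nu_{i+1})=F_i(\eta_i^N),\qquad F_t(\eta_t^N)=\eta_t^N(h).
$$

This gives the usual telescoping sum

$$
e=\sum_{i=0}^t\Big(\big[F_i(\eta_i^N)-F_i(\tilde\nu_i)\big]+\big[F_i(\tilde\nu_i)-F_i(\nu_i)\big]\Big). \tag{6}
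$$

Put $g_i=G_{i,t}/\sup G_{i,t}$ and $f_i=P_{i,t}(h)$. By the definitions and (2),

$$
F_i(\mu)=\frac{\mu(g_if_i)}{\mu(g_i)},\qquad \frac1{r_{i,t}}\le g_i\le1,\qquad \operatorname{osc}(f_i)\le\beta(P_{i,t}). \tag{7}
$$

If $\kappa_i=0$, then $F_i$ is constant and contributes nothing to (6). If some $\kappa_i=\infty$, there is nothing to prove. We therefore consider only terms with $0<\kappa_i<\infty$.

### A. Bootstrap Approximation Leader Node Particle Filter

**Lemma 1.** *Let $F(\mu)=\mu(gf)/\mu(g)$, where $1/r\le g\le1$ and $\operatorname{osc}(f)\le1$. For every probability measure $\mu$ and all $n\ge1$, $p\ge1$,*

$$
\|F(S^n(\mu))-F(\mu)\|_p\le d(p)^{1/p}\sqrt{r/n}.
$$

*Proof:* Let $\xi=(\xi_1,\dots,\xi_n)$ be the sample and $\Delta=F(S^n(\mu))-F(\mu)$. Accept each $\xi_j$ independently with probability $g(\xi_j)$, and let $J$ be the set of accepted indices. Independently, draw $\zeta_1,\dots,\zeta_n$ i.i.d. from $\pi(dx)=g(x)\mu(dx)/\mu(g)$. Set

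$$
T=\frac1{\sqrt{|J|}}\sum_{j\in J}\big(f(\xi_j)-f(\zeta_j)\big),
$$

with $T=0$ if $J$ is empty. We condition $T$ in two ways.

*Given $J$*, the accepted particles are i.i.d. with law $\pi$. The summands are therefore independent, symmetric and bounded by $1$. Their odd moments vanish, and their even moments are at most those of a standard Gaussian. Expanding the power and comparing term by term with a normalized sum of independent standard Gaussians gives $\mathbb E\{T^{2m}\}\le(2m-1)!!$ for every integer $m\ge1$.

*Given $\xi$*, put $W=\sum_jg(\xi_j)\ge n/r$. Then

$$
\mathbb E\{|J|\mid\xi\}=W,\qquad
\mathbb E\{\sqrt{|J|}\,T\mid\xi\}=\sum_jg(\xi_j)\big(f(\xi_j)-\pi(f)\big)=W\Delta .
$$

Cauchy–Schwarz gives $(W\Delta)^2\le W\,\mathbb E\{T^2\mid\xi\}$. Hence $Y=\sqrt{n/r}\,|\Delta|$ satisfies

$$
Y^2\le\mathbb E\{T^2\mid\xi\}. \tag{8}
$$

By Jensen's inequality, $\mathbb E\{Y^{2m}\}\le(2m-1)!!$. For general $p$, take $m=\lceil p/2\rceil$ and $\theta=m-p/2$. Hölder's inequality yields

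$$
\mathbb E\{Y^p\}\le\mathbb E\{Y^{2m-2}\}^{\theta}\,\mathbb E\{Y^{2m}\}^{1-\theta}\le d(p).\qquad\blacksquare
$$

*Proof of Theorem 1:* Fix the schedule. The first bracket in (6) is the effect of drawing $N_1$ particles. The second is zero if $I_i=0$, and otherwise is the effect of drawing $N_2$ particles. Apply Lemma 1 to (7), with $f=f_i/\beta(P_{i,t})$, conditionally on everything preceding the draw. The two brackets have $\mathbb L_p$ norms at most $d(p)^{1/p}\kappa_i/\sqrt{N_1}$ and $d(p)^{1/p}\kappa_iI_i/\sqrt{N_2}$. The triangle inequality gives (3).

Taking the $\mathbb L_1$ and $\mathbb L_p$ norms of (3), and using $\|I_i\|_s=q^{1/s}$, gives (4) and (5). ∎

**Remark 1.** Suppose that $N_2$ divides $N_1$ and the new leader copies each received particle equally often, as in [1, Remark 1]. The first bracket in (6) then vanishes at a hand-off. The term $1/\sqrt{N_1}$ acquires the factor $1-q$ in (4) and $(1-q)^{1/p}$ in (5).

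*Proof of Proposition 1:* Let $\eta_0$ be the standard normal law, and take $M_i(x,\cdot)=\eta_0$, $G_i\equiv1$ and $h=\mathbf 1_{(0,\infty)}$. Then $\eta_t(h)=1/2$. Only the term $i=t$ contributes to the sum in (1), which equals $1$.

With probability $2^{1-N_2}q$, there is a hand-off at time $t$ in which all transmitted particles have the same sign. On this event $|e|=1/2$, so

$$
\|e\|_p\ge\tfrac12\big(2^{1-N_2}q\big)^{1/p}.
$$

Fix $N_2$ and take $N_1\ge q^{-2\gamma}$. The proposed upper bound is at most $2d(p)^{1/p}q^\gamma$. If $\gamma>1/p$, this is smaller than the lower bound for small $q$. The case $\gamma=1$ is (1). ∎

For example, with $p=2$, $q=0.01$, $N_1=10^4$ and $N_2=1$, the left side of (1) is at least $0.05$ and the right side is $0.02$.

### B. Parametric Approximation Leader Node Particle Filter

We need the greedy approximation estimate of Li and Barron [9] and Zhang [10]. We include its standard proof.

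**Lemma 2.** *The greedy fit to $\nu$ satisfies $D(\nu\|u_k)\le D(\nu\|u)+c/k$ for every $u\in\mathcal G$.*

*Proof:* Put $z_l=\nu(\log(u/u_l))$, so that $D(\nu\|u_l)=D(\nu\|u)+z_l$. The second derivative of $-\log$ is at most $a^{-2}$ on $[a,b]$. Taylor's formula and the greedy choice therefore give

$$
z_{l+1}\le z_l-\alpha\,\nu(\phi/u_l-1)+c\alpha^2/4
$$

for all $\phi\in\mathcal C$ and $\alpha\in[0,1]$. Average over $\phi$ with the mixing law of $u$, and use $x-1\ge\log x$, to obtain $z_{l+1}\le(1-\alpha)z_l+c\alpha^2/4$. Since $z_1\le\log(b/a)\le c$, induction with $\alpha=2/(l+1)$ gives $z_l\le c/l$. ∎

*Proof of Theorem 2:* Lemma 1 bounds the first bracket in (6) as before. For the second, draw a point from $\nu_i$ or from $\tilde\nu_i$ and accept it with probability $g_i$. Let $\pi$ and $\tilde\pi$ be the respective laws given acceptance.

The two joint laws of point and decision have divergence $D(\nu_i\|\tilde\nu_i)$. By the chain rule [11], this equals the divergence of the decisions plus the average conditional divergence of the points. Keeping only the acceptance term,

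$$
D(\nu_i\|\tilde\nu_i)\ge\nu_i(g_i)\,D(\pi\|\tilde\pi)\ge D(\pi\|\tilde\pi)/r_{i,t}.
$$

Pinsker's inequality $\|\pi-\tilde\pi\|_{\rm tv}^2\le D(\pi\|\tilde\pi)/2$ [11], together with (2) and Lemma 2, now gives

$$
|F_i(\tilde\nu_i)-F_i(\nu_i)|=|\tilde\pi(f_i)-\pi(f_i)|\le\frac{\kappa_iI_i}{\sqrt2}\Big(\frac ck+D_i\Big)^{1/2}.
$$

With $V_i=\mathbb E\{(c/k+D_i)^{p/2}\mid I\}^{1/p}$, it follows that

$$
\varepsilon_p\le\sum_{i=0}^t\kappa_i\Big(\frac{d(p)^{1/p}}{\sqrt N}+\frac{I_iV_i}{\sqrt2}\Big).
$$

The variable $V_i$ depends only on $I_0,\dots,I_{i-1}$, so

$$
\|I_iV_i\|_s=q^{1/s}\|V_i\|_s\le q^{1/s}\|V_i\|_p\le q^{1/s}\big(c/k+\|D_i\|_p\big)^{1/2}.
$$

The triangle inequality completes the proof. ∎

## V. Discussion

The proof of Theorem 1 consists of the identity (6) and Lemma 1. Beyond the definitions, it uses only Gaussian moments and the Cauchy–Schwarz, Jensen, Hölder and triangle inequalities. The comparison (8) takes the place of the random operators, the linearization and the operator estimate in [1, (30)–(33), (50)]. No moment or concentration theorem is imported. A hand-off is one more draw in (6), so it needs no separate bootstrap lemma.

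The square root appears because at least $n/r$ particles are accepted on average. This order is optimal in Lemma 1. Let $\mu$ give masses $1/(r+1)$ and $r/(r+1)$ to two points, with $g=(1,1/r)$ and $f=(1,0)$. By the central limit theorem and Slutsky's lemma, $\sqrt n\,\Delta$ has a Gaussian limit with variance $(r+1)^2/(16r)\ge r/16$.

The bounds of Theorem 1 are uniform in time whenever

$$
\sup_t\sum_{i=0}^t\sqrt{r_{i,t}}\,\beta(P_{i,t})<\infty,
$$

which asks less than the corresponding condition on $r_{i,t}\beta(P_{i,t})$ in [1, (62)]. We have treated the algorithms of [1], with i.i.d. sampling and fixed potentials. The later paper [2] also considers leader-dependent observations and has smaller moment constants for large $p$. We do not address those refinements.

## VI. Conclusions

One rejection sampling lemma controls both ordinary sampling and subsampling at a hand-off, with square-root dependence on the oscillations of the potentials. It shows that the bound of [1] holds for the $\mathbb L_p$ error averaged over schedules. For the unconditional $\mathbb L_p$ norm, the hand-off probability must enter as $q^{1/p}$.

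## References

[1] B. N. Oreshkin and M. Coates, "Weak sense $\mathbb L_p$ error bounds for leader–node distributed particle filters," in *Proc. Int. Conf. Information Fusion*, 2008.

[2] B. N. Oreshkin and M. J. Coates, "Analysis of error propagation in particle filters with approximation," *Ann. Appl. Probab.*, vol. 21, no. 6, pp. 2343–2378, 2011.

[3] P. Del Moral, *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. New York: Springer, 2004.

[4] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587, 2026.

[5] P. Del Moral, M. Gerber, and A. Jasra, "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.

[6] G. Casella and C. P. Robert, "Rao-Blackwellisation of sampling schemes," *Biometrika*, vol. 83, pp. 81–94, 1996.

[7] Y. Chen, "Another look at rejection sampling through importance sampling," *Statist. Probab. Lett.*, vol. 72, pp. 277–283, 2005.

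[8] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: Intrinsic dimension and computational cost," *Statist. Sci.*, vol. 32, pp. 405–431, 2017.

[9] J. Li and A. Barron, "Mixture density estimation," in *Advances in Neural Information Processing Systems 12*, 1999.

[10] T. Zhang, "Sequential greedy approximation for certain convex optimization problems," *IEEE Trans. Inf. Theory*, vol. 49, no. 3, pp. 682–691, 2003.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.
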